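# How Nearly Can a Patient Computable Player Optimize? Sharp Rates for Cautious Beliefs in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a two-player discounted repeated game must use a computable strategy, possibly a randomizing one, and his belief gives weight to every computable strategy of his opponent. Nachbar (1997) showed that if he is impatient and has no weakly dominant action, then for small $\varepsilon$ he cannot be $\varepsilon$-optimal after every history he considers possible. This paper finds how large $\varepsilon$ must be for a patient player whose belief and strategy are chosen as favorably as possible. The stage game is finite, payoffs and the discount factor $\delta$ are rational, and $N=1/(1-\delta)$. Measured in total discounted payoff, the least $\varepsilon$ is zero, or lies between two positive constants, or is asymptotic to an explicit constant times $\log N$, $N^{1/(k+1)}$ for an integer $k\ge1$, or $N$. Every one of these rates occurs, and finite automata attain them. In Matching Pennies the least $\varepsilon$ is asymptotically $N$. Adding a strictly dominated action lowers it to about $1.20\sqrt N$.

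**Keywords:** Repeated games, Bayesian learning, computable strategies, approximate optimization.

## 1. INTRODUCTION

### 1.1. Overview

Call a belief *cautious* if it gives weight to every strategy that a randomizing Turing machine can implement. A cautious player learns to predict the path of play against each such strategy (Kalai and Lehrer (1993)). Proposition 5 of Nachbar (1997) shows what this costs. If the player is impatient and has no weakly dominant action, there is an $\bar\varepsilon>0$ such that no computable strategy is a uniform $\varepsilon$-best response to a cautious belief for any $\varepsilon<\bar\varepsilon$. Remark 7 of that paper asks to what degree this survives patience.

Let $L(\delta)$ be the largest $\bar\varepsilon$ for which the statement is true at discount factor $\delta$. I determine how $L$ grows in every finite stage game with rational payoffs. Write $v$ for the player's minmax value, $p$ for the most he can guarantee with a pure action, and $m$ for the lowest ceiling he can put on *his own* payoff with a pure action. As rational $\delta\to1$:

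| Stage game | $L(\delta)$ |
|---|---|
| a weakly dominant action | $0$ |
| no weakly dominant action, $p=v$ | between two positive constants |
| $p<v$, $m\le v$, $k=\infty$ | $\sim(\ln N)/\lambda^*$ |
| $p<v$, $m\le v$, $k<\infty$ | $\sim c_k(\kappa N)^{1/(k+1)}$ |
| $p<v<m$ | $\sim\min\{v-p,\,m-v\}\,N$ |

The order $k$ and the constants $\kappa,\lambda^*$ measure how the stage game's value responds to a small aversion to risk. The $c_k$ are universal constants. Section 2.3 defines them all.

The lower bounds strengthen Nachbar's proposition, and the upper bounds show that it can be strengthened no further. In particular, the conflict between prediction and optimization disappears in *average* payoff exactly when $p=v$ or $m\le v$.

Section 2 gives definitions and Section 3 the results. The longer proofs are in the Appendix.

### 1.2. The Argument in Words

A cautious player eventually believes any pattern that a computable opponent keeps repeating. This includes the opponent's responses to every action that the player takes with positive probability. Only about actions of probability zero can he go on believing that they would be punished.

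This gives him a dilemma when $p<v$. If he rarely randomizes, an opponent can hold him near $p$, and he will see that he could have $v$. If he randomizes often, an opponent can reward one unlikely sequence of his actions and punish the others. He will then see that he should have chosen that sequence on purpose. His shortfall is roughly the gap between the best outcome his strategy permits and the expected payoff it guarantees.

He can narrow the gap by refusing good outcomes. If $m\le v$, he can throw away any surplus that accumulates. What remains is a control problem: keep cumulative payoff under a ceiling on every path, while losing as little as possible in expectation. A low ceiling makes him averse to risk, and the price of this aversion in the stage game sets the rate.

### 1.3. An Example

Consider the following payoffs for player 1.

| | $H$ | $T$ |
|---|---|---|
| $H$ | $1$ | $-1$ |
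| $T$ | $-1$ | $1$ |
| Burn | $-2$ | $-2$ |

Without the last row, $L(\delta)\sim N$. With it, $L(\delta)\sim c_1\sqrt N$, where $c_1\approx1.20$.

To see where the square root comes from, give the player a budget between $0$ and $W$. Wins reduce it and losses raise it, with anything above $W$ written off. He mixes evenly between $H$ and $T$ unless the budget is exhausted, in which case he burns. No continuation that this rule permits is worth much more than $W$. A loss is written off in about one period out of $W$. His shortfall is therefore of order $W+N/W$, which is smallest when $W$ is of order $\sqrt N$.

### 1.4. Related Work

The closest results are Nachbar's. Besides Proposition 5, Nachbar (1997) treats *pure* computable strategies in Proposition 4, whose proof gives a bound proportional to $N$ under his Assumption M. The example shows that such a bound can fail once the player randomizes. Nachbar (2005) generalizes the impossibility theorem and rules out uniform $\varepsilon$-optimization for small $\varepsilon$, either for impatient players without a dominant action or at any discount factor when $p<v$. That addresses the qualitative side of Remark 7 when $p<v$. I know of no earlier determination of the size of $\varepsilon$.

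Other work changes the requirements. Noguchi (2015) and Norman (2022) obtain positive learning results without asking that all of a rich, consistent set of strategies be learnable. Leike, Taylor, and Fallenstein (2016) and Wyeth et al. (2025) give players access to an oracle. Nachbar and Zame (1996) and Dargaj and Simonsen (2020) study single computable opponents to which no computable strategy is an exact best response.

Several ingredients are borrowed.

- The belief in Proposition 2 adapts the dogmatic prior of Leike and Hutter (2015).
- Opponents that simulate the learner appear in Nachbar's proofs, in Lattimore and Hutter (2011), and in Loftin and Oliehoek (2022).
- Lemma 1 uses the idea of Neyman and Okada (1999) that guaranteeing more than $p$ consumes entropy.
- Steering a running total with a potential goes back to Blackwell (1956). Kapralov and Panigrahy (2010) use a discounted running total in online prediction.
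- The constant $\lambda^*$ is a game version of Lundberg's exponent in ruin theory.

## 2. BACKGROUND

### 2.1. The Repeated Game

Player 1 has a finite action set $A$, his opponent has a finite action set $B$, and actions are observed. Only player 1's payoff $u:A\times B\to\mathbb Q$ matters. The discount factor $\delta\in[0,1)$ is rational, and $N=1/(1-\delta)$.

Write $\operatorname{val}$ for the value of a matrix game in which player 1 maximizes. Subtracting a constant changes nothing, so **assume $v=\operatorname{val}(u)=0$**. Put
$$p=\max_a\min_b u(a,b)\le0,\qquad m=\min_a\max_b u(a,b).$$
An action is *weakly dominant* if it is a best response to every $b$.

Strategies are behavior strategies, denoted $\sigma$ for player 1 and $\tau$ for the opponent. The continuation of $\sigma$ after history $h$ is $\sigma_h$. For a finite history $\pi=((a_1,b_1),\dots,(a_T,b_T))$, let $\pi^t$ be its first $t$ periods and let
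$$U(\pi)=\sum_{t\le T}\delta^{t-1}u(a_t,b_t).$$
The expected total discounted payoff is $V(\sigma,\tau)$. As in Nachbar (1997), it is not multiplied by $1-\delta$.

A history $\pi$ is a *$\sigma$-history* if $\sigma(\pi^{t-1})(a_t)>0$ for every $t$. It is *consistent* with a pure $\tau$ if $b_t=\tau(\pi^{t-1})$ for every $t$.

### 2.2. Beliefs and Optimization

Let $\Sigma_i^T$ be the countable set of player $i$'s strategies implemented by Turing machines that toss rational coins and halt with probability one. I call these strategies *computable*. Their action probabilities can be computed to any precision by simulating all branches of the machine.

An *automaton* has finitely many states, a rational mixed action in each state, and deterministic transitions that depend on the action profile. Automata are computable.

A belief is a distribution over the opponent's strategies. By Kuhn's theorem it can be represented by a behavior strategy $\beta$, with posterior $\beta_h$. It is *cautious* if it gives positive weight to each element of $\Sigma_2^T$. The *likelihood* of a history is
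$$q(h)=\prod_t\beta(h^{t-1})(b_t).$$
If $\beta$ gives weight to a pure $\tau$, then $q(h)$ is at least that weight for every $h$ consistent with $\tau$. Under a cautious belief, the histories that a player using $\sigma$ considers possible are exactly the $\sigma$-histories.

**Definition 1.** A strategy $\sigma$ is a *uniform $\varepsilon$-best response* to a cautious $\beta$ if
$$\max_{\hat\sigma}V(\hat\sigma,\beta_h)-V(\sigma_h,\beta_h)\le\varepsilon$$
for every $\sigma$-history $h$. The maximum is over all strategies. $L(\delta)$ is the infimum of the $\varepsilon$ for which some $\sigma\in\Sigma_1^T$ is a uniform $\varepsilon$-best response to some cautious belief.

### 2.3. The Constants

For $\theta\ge0$ let
$$f(\theta)=-\operatorname{val}(u-\theta u^2),$$
where $u$ is squared entry by entry. Then $f$ is nondecreasing and $0\le f(\theta)\le\theta\max u^2$.

The value of a matrix whose entries are polynomials in $\theta$ is continuous and piecewise rational in $\theta$, with finitely many pieces (Shapley and Snow (1950); Ashkenazi-Golan, Solan, and Zseleva (2019), Theorem 2.3). So there are two possibilities. Either $f$ vanishes near $0$, and I set $k=\infty$, or
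$$f(\theta)\sim\kappa\theta^k\quad(\theta\downarrow0)$$
for an integer $k\ge1$ and some $\kappa>0$. Call $k$ the *order* of the game.

When $p<0$ and $k=\infty$, define
$$\lambda^*=\sup\{\lambda>0:\operatorname{val}(1-e^{-\lambda u})\ge0\}.$$
This is positive because $1-e^{-\lambda u}\ge\lambda(u-\lambda u^2)$ for small $\lambda$. It is finite because every mixed action puts probability at least $1/|A|$ on an action that pays at most $p$ against some column.

For finite $k$, let $y$ solve
$$y'=\tfrac2k(1+sy^k),\qquad y(0)=0,$$
on its maximal interval $[0,s_k)$. On $(0,s_k)$ put $w=y^{-k}$, so that
$$w'=-2w^{1/k}(w+s).\tag{1}$$
Define
$$c_k=\inf_{0<s<s_k}\,[s+w(s)].$$
Then $0<c_k\le s_k$, since $w\to\infty$ at $0$, and $w\to0$ at $s_k$ if $s_k$ is finite. For $k=1$ the solution is $y=\sqrt\pi e^{s^2}\operatorname{erf}(s)$, and numerically $c_1\approx1.20$.

Finally, let
$$r=\min_{\alpha\in\Delta(A)}\max_{a,b}\,[u(a,b)-u(\alpha,b)].$$
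This is positive exactly when no action is weakly dominant. When $p<0$, let
$$Q(N)=\begin{cases}\min\{-p,m\}\,N&\text{if }m>0,\\ c_k(\kappa N)^{1/(k+1)}&\text{if }m\le0,\ k<\infty,\\ (\ln N)/\lambda^*&\text{if }m\le0,\ k=\infty.\end{cases}$$
Multiplying $u$ by a positive constant multiplies $L$, $r$ and $Q$ by that constant. In the proofs I therefore **assume $|u|\le1$**.

## 3. THE SIZE OF THE CONFLICT

### 3.1. Exposure

The first step is to remove beliefs and machines from the problem.

**Definition 2.** A *$\sigma$-detour* is either the empty history or a $\sigma$-history followed by one arbitrary action profile. The *exposure* of $\sigma$ is
$$\rho(\sigma)=\sup\{U(\pi)-V(\sigma,\tau):\ \pi\text{ a }\sigma\text{-detour},\ \tau\text{ pure and consistent with }\pi\}.$$
Let $\bar\rho(\sigma)$ be the supremum of $\rho(\sigma_h)$ over $\sigma$-histories $h$. Let $R(\delta)$ be the infimum of $\bar\rho(\sigma)$ over *all* strategies, computable or not.

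Exposure is what the player could gain by following $\pi$ and then settling for his minmax value. Two related quantities are the *guarantee* and the *ceiling*:
$$g(\sigma)=\min_\tau V(\sigma,\tau)\le0,\qquad M(\sigma)=\sup\{U(\pi):\pi\text{ a }\sigma\text{-history}\}\ge0.$$
Some pure strategy attains the minimum, and I say that an opponent who uses it *minimizes*. Every nonempty $\sigma$-history is a detour, and the definitions give
$$V(\sigma,\tau)\le M(\sigma),\qquad -g(\sigma)\le\rho(\sigma)\le M(\sigma)+1-g(\sigma).\tag{2}$$

### 3.2. Main Results

The following four propositions are proved in the Appendix. The first two connect exposure to $L$.

**Proposition 1.** *For every rational $\delta\in[0,1)$, $L(\delta)\ge R(\delta)$.*

**Proposition 2.** *If $\sigma$ is an automaton and $\varepsilon>\bar\rho(\sigma)$, then $\sigma$ is a uniform $\varepsilon$-best response to a cautious belief concentrated on $\Sigma_2^T$. Hence $L(\delta)\le\bar\rho(\sigma)$.*

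The next two find the least exposure.

**Proposition 3.** *If $p<0$, then $R(\delta)\ge(1-o(1))Q(N)$ as $\delta\to1$.*

**Proposition 4.** *If $p<0$, there are automata $\sigma^\delta$ with $\bar\rho(\sigma^\delta)\le(1+o(1))Q(N)$ as $\delta\to1$.*

**Theorem.** *Take a finite stage game with rational payoffs, normalized so that $v=0$, and let $\delta\in[0,1)$ be rational.*

1. *If player 1 has a weakly dominant action, then $L(\delta)=0$ for every $\delta$.*
2. *Otherwise $L(\delta)\ge r>0$ for every $\delta$. If in addition $p=0$, then $L(\delta)\le\max u-\min u$ for every $\delta$.*
3. *If $p<0$, then $L(\delta)/Q(N)\to1$ as $\delta\to1$.*

*Automata attain all the upper bounds.*

**Proof.** Let $a^*$ attain $p$, and let $\sigma^*$ play $a^*$ always. A nonempty $\sigma^*$-detour agrees with the play of $\sigma^*$ until its last period, and afterwards $\sigma^*$ earns at least $p$ per period. Therefore
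$$\bar\rho(\sigma^*)\le\max_{a,b}[u(a,b)-u(a^*,b)]-pN.\tag{3}$$
If there is a weakly dominant action, then $p=0$ and that action can serve as $a^*$. So (3) and Proposition 2 give part 1 and the upper bound in part 2.

For the lower bound in part 2, take any $\sigma$ and let $\alpha$ be its first mixed action. Choose $(a,b)$ with $u(a,b)-u(\alpha,b)\ge r$. Let $\tau$ play $b$ and then minimize, so that $V(\sigma,\tau)\le u(\alpha,b)$. The one-period detour $(a,b)$ shows that $\rho(\sigma)\ge r$. Now apply Proposition 1.

Part 3 follows from Propositions 1–4. *Q.E.D.*

Part 2 extends Nachbar's Proposition 5 to every discount factor, with a constant that does not depend on $\delta$. In average payoffs, the Theorem reads as follows.

**Corollary 1.** *In every finite stage game with rational payoffs, as rational $\delta\to1$,*
$$(1-\delta)L(\delta)\to\min\bigl\{v-p,\ \max\{m-v,0\}\bigr\}.$$

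For Battle of the Sexes with payoffs $2$ and $1$ on the diagonal and $0$ elsewhere, the limit is $1/3$.

### 3.3. Every Rate Occurs

**Corollary 2.** *There are stage games in which $L$ is zero, is bounded between positive constants, is asymptotic to $N$, is asymptotic to $c_kN^{1/(k+1)}$ for any given $k\ge1$, and is asymptotic to a positive multiple of $\ln N$.*

**Proof.** For the first three, take the Prisoner's Dilemma, the game with rows $(0,0)$ and $(1,-1)$, and Matching Pennies.

For order $k$, give each player $k$ pairs of actions. When row pair $i$ meets column pair $j$, let the payoff be $1$ if $i<j$, be $0$ if $i>j$, and be given by Matching Pennies if $i=j$. Add one row that always pays $-1$. Mixing evenly in the first pair is optimal for each player, so $v=0$, while $p=m=-1$.

In the game $u-\theta u^2$ the added row is dominated. Let both players split evenly within pairs, and let $S=1+\theta+\dots+\theta^{k-1}$. Give row pair $i$ weight $\theta^{k-i}/S$. Against a column in pair $j$ this yields
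$$\frac1S\Bigl[(1-\theta)\sum_{i<j}\theta^{k-i}-\theta^{k-j+1}\Bigr]=-\frac{\theta^k}{S}.$$
Likewise, weights $\theta^{j-1}/S$ on the column pairs hold every row to at most $-\theta^k/S$. So $f(\theta)=\theta^k/S$, the order is $k$, and $\kappa=1$.

For the logarithm, take the rows $(0,2,-1)$, $(0,-1,2)$ and $(-1,-1,-1)$. Again $v=0$ and $p=m=-1$. Mixing the first two rows evenly shows that $f(\theta)=0$ for $\theta\le1/5$. Averaging the last two columns shows that $\operatorname{val}(1-e^{-\lambda u})\ge0$ exactly when $e^{-2\lambda}+e^\lambda\le2$. Hence $e^{\lambda^*}=(1+\sqrt5)/2$. *Q.E.D.*

**Remark 1.** Suppose $p<v$ and $m\le v$. Then the action attaining $m$ is weakly dominated by a maxmin mixed action. So unbounded sublinear rates occur only in games with dominated actions. Conversely, add to any game a row whose constant payoff lies below all the others. This leaves $v$ and $p$ unchanged and makes $L(\delta)=O(\sqrt N)$.

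**Remark 2.** Suppose the zero-sum game $u$ has unique optimal mixed actions. The marginal value theorem of Mills (1956) then says that $f'(0)$ is the expectation of $u^2$ under them. If this variance is positive, then $k=1$ and $\kappa$ equals the variance.

**Remark 3.** Suppose each player's payoffs satisfy $p=v$ or $m\le v$. For any $\varepsilon>0$, sufficiently patient players can then hold cautious beliefs and use automata that are uniformly $\varepsilon$-optimal in average payoff. Each learns to predict the path of play, since his belief gives weight to the other's automaton. Each player's belief and strategy depend on his own payoffs alone.

**Remark 4.** The upper bounds use a belief fitted to the strategy, as they must if they are to limit a statement about all cautious beliefs. Other cautious beliefs may force a larger $\varepsilon$. I do not determine the exact constant in part 2 of the Theorem, and I make no claim about convergence to equilibrium.

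## APPENDIX

**Proof of Proposition 1.** Let $\sigma\in\Sigma_1^T$ be a uniform $\varepsilon$-best response to a cautious $\beta$, and suppose $\varepsilon<R$. Fix a rational $\varepsilon'\in(\varepsilon,R)$, and write $V^T$ for the payoff over the first $T$ periods.

A *test at $h$* consists of a $\sigma_h$-history $h'$, a $\sigma_{hh'}$-detour $\pi$, an integer $T\ge\max\{1,|\pi|\}$, and a $T$-period pure strategy $\tau$ consistent with $\pi$, such that
$$U(\pi)-V^T(\sigma_{hh'},\tau)-\delta^TN>\varepsilon'.\tag{4}$$
Since $\bar\rho(\sigma_h)\ge R>\varepsilon'$, there is a test at every $h$, whether or not $h$ is a $\sigma$-history. A test is a finite object, defined by finitely many strict inequalities between computable numbers. So an algorithm can search through all candidates and return a test at any given $h$. Fix such an algorithm.

Define a pure strategy $\tau^*$ in blocks. If a block begins at $h$, compute the test at $h$. Play the opponent's actions in $h'$, whatever player 1 does. Then play $\tau$ for $T$ periods, and begin a new block. This strategy is computable, so $\beta$ gives it positive weight.

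Fix $\eta\in(0,1)$. I claim that some block begins at a $\sigma$-history $h$ whose test satisfies
$$q(hh'z)\ge(1-\eta)\,q(hh')\quad\text{for every }T\text{-period }\sigma_{hh'}\text{-history }z\text{ consistent with }\tau.\tag{5}$$
If not, start from the empty history, and in each block follow $h'$ and then a $z$ that violates (5). After $n$ blocks this gives a $\sigma$-history consistent with $\tau^*$ whose likelihood is at most $(1-\eta)^n$. For large $n$ this is less than the weight of $\tau^*$, a contradiction.

Consider the $\sigma$-history $hh'$. By (5), the distribution of the next $T$ periods under $\beta$ is at least $1-\eta$ times their distribution under $\tau$. Hence
$$V(\sigma_{hh'},\beta_{hh'})\le V^T(\sigma_{hh'},\tau)+\delta^TN+2\eta N.$$

Suppose instead that player 1 takes his actions in $\pi$ and then plays a maxmin mixed action forever. The probability that the opponent takes her actions in $\pi$ does not depend on player 1's last action in $\pi$. Replace that action by one in the support of $\sigma$, and extend the result to a $z$ as in (5). This shows that the probability is at least $1-\eta$. So the deviation earns at least $U(\pi)-2\eta N$.

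By (4), the deviation gains more than $\varepsilon'-4\eta N$. For small $\eta$ this exceeds $\varepsilon$, a contradiction. *Q.E.D.*

**Proof of Proposition 2.** For each $\tau$, let $\tau^\sigma$ agree with $\tau$ at $\sigma$-histories and play a rational minmax mixed action at all other histories. If $\tau$ is computable, so is $\tau^\sigma$.

Draw $\tau$ from a distribution with full support on $\Sigma_2^T$. Let the opponent use $\tau$ with probability $\eta$ and $\tau^\sigma$ with probability $1-\eta$. This belief is cautious. The two versions give every $\sigma$-history $h$ the same likelihood, so their posterior odds at $h$ are still $\eta:(1-\eta)$.

The shortfall of $\sigma_h$ from the best attainable payoff is convex in the belief, and it never exceeds $2N$. It therefore suffices to bound it by $\rho(\sigma_h)$ against each $(\tau^\sigma)_h$. By Kuhn's theorem and convexity, I may take $\tau_h$ to be pure.

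Against $(\tau^\sigma)_h$, the strategy $\sigma_h$ earns $V(\sigma_h,\tau_h)$. Now take any pure reply. If it ever leaves the $\sigma_h$-histories, it earns at most $U(\pi)$, where $\pi$ is the detour ending in that period. If it never does, its payoff is a limit of such $U(\pi)$. All these detours are consistent with $\tau_h$, which gives the bound.

So $\sigma$ is a uniform $(\bar\rho(\sigma)+2\eta N)$-best response, and $\eta>0$ is arbitrary. *Q.E.D.*

**A calculation used in both remaining proofs.** From now on $\delta\ge1/2$. For a function $F$ of a real *budget* $x$, let
$$\Lambda F(x)=\min_{\alpha\in\Delta(A)}\max_{b\in B}\ \sum_a\alpha(a)\,\delta F\Bigl(\frac{x-u(a,b)}\delta\Bigr)-F(x).$$
Suppose $F$ is twice continuously differentiable and convex, and $F'(\hat x)>0$ at $\hat x=x/\delta$. Taylor's theorem gives
$$\delta F\Bigl(\frac{x-u(a,b)}\delta\Bigr)=\delta F(\hat x)-F'(\hat x)\bigl[u(a,b)-\theta_{ab}\,u(a,b)^2\bigr],\qquad\theta_{ab}=\frac{F''(\xi_{ab})}{2\delta F'(\hat x)},$$
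with $|\xi_{ab}-\hat x|\le1/\delta$. Since the value is monotone in the entries,
$$F'(\hat x)\,f(\min\theta_{ab})\ \le\ \Lambda F(x)-[\delta F(\hat x)-F(x)]\ \le\ F'(\hat x)\,f(\max\theta_{ab}).\tag{6}$$

Now let $k<\infty$ and $\ell=(\kappa N)^{1/(k+1)}$. Given a smooth function $\psi$ with $\psi'>0$ and values in $(0,s_k)$, put $\omega=w\circ\psi$. Define a positive function $\varphi$, up to scale, by
$$\varphi'/\varphi=1/(s+\omega),$$
and let $F(x)=\varphi(x/\ell)$. Differentiating $\varphi=(s+\omega)\varphi'$ and using (1) gives
$$\varphi-s\varphi'=\omega\varphi',\qquad\frac{\varphi''}{2\varphi'}=\omega^{1/k}\,\psi'\,\frac{\omega+\psi}{\omega+s}>0.$$

Let $\delta\to1$ with $x=\ell s$. Then $N[\delta F(\hat x)-F(x)]\to s\varphi'-\varphi$. Also $\ell\theta_{ab}\to\varphi''/(2\varphi')$, so $NF'(\hat x)f(\theta_{ab})\to\varphi'\,(\varphi''/2\varphi')^k$. By (6),
$$N\,\Lambda F(\ell s)\ \longrightarrow\ \varphi'\,\omega\left[\Bigl(\psi'\,\frac{\omega+\psi}{\omega+s}\Bigr)^k-1\right].\tag{7}$$
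The convergence is uniform on compact subsets of any open interval on which $\psi$ is as above and $s+\omega>0$.

**Proof of Proposition 3.** Let $K=\lceil\sqrt{\ln N}\,\rceil$. The first lemma says that a strategy with low exposure has a continuation whose ceiling is close to its guarantee.

**Lemma 1.** *Fix $\eta\in(0,-p)$, and suppose $\varepsilon=\bar\rho(\sigma)\le(-p-\eta)N$. For $\delta$ near $1$ there are a strategy $\sigma'$ and a number $\gamma\le0$ such that:*

*(i) $g(\sigma'_h)\le\gamma$ for every $\sigma'$-history $h$;*

*(ii) $g(\sigma')\ge\gamma-K-1$;*

*(iii) $M(\sigma')-\gamma\le(1+o(1))(\varepsilon+2K)$, where the $o(1)$ is uniform in $\sigma$.*

*Proof.* Let $\gamma$ be the supremum of $g(\sigma_h)$ over $\sigma$-histories. By (2), $\gamma\ge-\varepsilon\ge(p+\eta)N$. Choose a $\sigma$-history $h$ with $g(\sigma_h)\ge\gamma-1$.

Extend $h$ by $K$ periods as follows. In period $t$, let $\alpha_t$ be the mixed action prescribed by $\sigma$. Choose $b_t$ to minimize $u(\alpha_t,b)$, and call the minimum $\mu_t$. Choose $a_t$ in the support of $\alpha_t$ to maximize the guarantee of the next continuation strategy.

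Call the extension $\pi_0$. Put $\sigma'=\sigma_{h\pi_0}$ and $P=\prod_t\alpha_t(a_t)$. Property (i) is immediate. At each step the opponent could play $b_t$ and then minimize, so
$$\gamma-1\le g(\sigma_h)\le\sum_{t\le K}\delta^{t-1}\mu_t+\delta^Kg(\sigma').\tag{8}$$
Since $\mu_t\le0$ and $(1-\delta^K)g(\sigma')\ge-K$, this gives (ii).

Some column holds $a_t$ to at most $p$. Therefore
$$\mu_t\le p+2(1-\alpha_t(a_t))\le p+2\ln(1/\alpha_t(a_t)).$$
Substituting this and $g(\sigma')\le\gamma$ in (8) yields
$$2\ln(1/P)\ge(1-\delta^K)(\gamma-pN)-1\ge\eta N(1-\delta^K)-1.$$
The right side tends to infinity, so $P\to0$ uniformly in $\sigma$.

Now let $\pi$ be any $\sigma'$-history. Take a pure $\tau$ that is consistent with $\pi_0\pi$ and that minimizes as soon as player 1 departs from $\pi_0$. A departure in period $t\le K$ leaves a discounted continuation payoff of at most $\delta^t\gamma\le\delta^K\gamma$. So
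$$V(\sigma_h,\tau)\le K+\delta^K[(1-P)\gamma+PM(\sigma')].$$
On the other hand, $U(\pi_0\pi)\ge-K+\delta^KU(\pi)$. Taking the supremum over $\pi$ gives
$$\varepsilon\ge-2K+\delta^K(1-P)\,[M(\sigma')-\gamma].$$
Since $\delta^K\to1$, (iii) follows. ∎

**Lemma 2.** *Let $\sigma'$ and $\gamma\le0$ satisfy (i) and (ii). Put $x_0=M(\sigma')$ and take $Z>x_0$. Suppose $F$ is positive and nondecreasing on $[-1/\delta,(Z+1)/\delta]$, and $\Lambda F\ge0$ on $[0,Z]$. Then*
$$x_0-\gamma+K+1\ \ge\ (Z-\gamma)\,\frac{F(x_0)}{F((Z+1)/\delta)}.\tag{9}$$

*Proof.* Let $h^t$ be the first $t$ periods of play under $\sigma'$, and put $x_t=\delta^{-t}(x_0-U(h^t))$. Then $x_t\ge0$ by the definition of $M$, and $x_t=(x_{t-1}-u(a_t,b_t))/\delta$. Let $n$ be the first time that $x_t\ge Z$.

By the minimax theorem and $\Lambda F\ge0$, the opponent has mixed actions that make $\delta^tF(x_t)$ a submartingale up to time $n$. Let her use them until $n$, and minimize afterwards. The stopped process is bounded and tends to $0$ on $\{n=\infty\}$. Hence
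$$F(x_0)\le\mathbb E[\delta^n]\,F((Z+1)/\delta).$$

If $n=\infty$, player 1's total payoff is $x_0$. If $n<\infty$, then by (i) his conditional expected payoff is at most $x_0-\delta^nx_n+\delta^n\gamma$. Therefore
$$g(\sigma')\le x_0-\mathbb E[\delta^n](Z-\gamma).$$
Combining the two displays with (ii) gives (9). ∎

Now take any sequence $\delta\to1$ and any strategies $\sigma$, and write $\varepsilon=\bar\rho(\sigma)$.

*Case $m>0$.* Every action pays at least $m$ against some column, so every strategy has ceiling at least $mN$. By Lemma 1, either $\varepsilon>(-p-\eta)N$ or $mN\le(1+o(1))(\varepsilon+2K)$. Since $\eta$ is arbitrary, the bound follows.

*Case $m\le0$, $k<\infty$.* Suppose $\varepsilon/\ell$ stays below a constant less than $c_k$. Apply Lemma 1 and pass to a subsequence along which
$$x_0/\ell\to s_0,\qquad(x_0-\gamma)/\ell\to d,\qquad0\le s_0\le d<c_k.$$
Choose $\eta>0$ with $d+\eta<c_k$, and take $\psi(s)=s+\eta$. For small $\Delta>0$, the function $\varphi$ is defined on a neighborhood of $[0,s_0+\Delta]$, because $s_0+\eta<c_k\le s_k$. The limit in (7) is strictly positive on that interval.

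So Lemma 2 applies with $Z=(s_0+\Delta)\ell$ once $\delta$ is near $1$. Divide (9) by $\ell$ and pass to the limit:
$$d\,\varphi(s_0+\Delta)\ge(d+\Delta)\,\varphi(s_0).$$
Letting $\Delta\downarrow0$ gives
$$d\ge\frac{\varphi(s_0)}{\varphi'(s_0)}=s_0+w(s_0+\eta)\ge c_k-\eta,$$
a contradiction.

*Case $m\le0$, $k=\infty$.* Fix $\lambda>\lambda^*$ and $\eta\in(0,1/3)$, and suppose $\varepsilon\le(1-3\eta)(\ln N)/\lambda$. By Lemma 1, eventually
$$x_0\le x_0-\gamma\le(1-2\eta)(\ln N)/\lambda.$$

Since $\operatorname{val}(1-e^{-\lambda u})<0$, there are a mixed column and a $c>0$ such that $\mathbb E\,e^{-\lambda u/\delta}\ge1+2c$ against every row, for all $\delta$ near $1$. Take $F(x)=e^{\lambda x}+cN$. For $x\ge0$ and $\delta$ near $1$,
$$\Lambda F(x)\ge[\delta(1+2c)-1]e^{\lambda x}-c\ge0.$$

Apply Lemma 2 with $Z=x_0+\eta(\ln N)/\lambda$. The ratio in (9) is $1-O(N^{-\eta})$, and $Z-\gamma=O(\ln N)$. So (9) gives $K+1\ge\eta(\ln N)/\lambda-o(1)$, which is false for large $N$. Since $\lambda>\lambda^*$ and $\eta$ are arbitrary, the bound follows. *Q.E.D.*

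**Proof of Proposition 4.** Let $a^\circ$ attain $m$, and put $x_*=\max\{m,0\}N$.

**Lemma 3.** *Let $W\ge x_*+1$. Let $F$ be convex, nondecreasing and continuously differentiable on $[x_*,(W+1)/\delta]$, with $F'(W)>0$. Suppose that:*

*(a) $\delta F\bigl((x-u(a^\circ,b))/\delta\bigr)\le F(x)$ for all $b$ and all $x\in[x_*,x_*+1]$;*

*(b) $\Lambda F\le0$ on $[x_*+1,W]$.*

*Then some automaton $\sigma$ has $\bar\rho(\sigma)\le F(W)/F'(W)+2$.*

*Proof.* The states form a finite grid in $[x_*,W]$ that contains $x_*$. In a state $x<x_*+1$, the automaton plays $a^\circ$. In any other state, it plays a rational approximation to a mixed action attaining the minimum in $\Lambda F(x)$.

After a payoff $u$, put $\tilde x=(x-u)/\delta$. The next state $x'$ is the largest grid point not exceeding $\tilde x$, or $x_*$ if there is none.

Along $\sigma$-histories, $\tilde x\ge x_*$. For $x\ge x_*+1$ this follows from $u\le1$, and for $a^\circ$ it follows from $(x_*-m)/\delta\ge x_*$. So $u+\delta x'\le x$ and $x'\ge0$. Iterating gives $M(\sigma_h)\le x$ whenever the state at $h$ is $x$.

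Let $H(x)=x-F(x)/F'(W)$. This function is concave and is maximized at $W$, so $H(\min\{W,\tilde x\})\ge H(\tilde x)$. With the exact mixed actions, (a) and (b) give, against every column,
$$\mathbb E[u+\delta H(\tilde x)]=x-\delta\,\mathbb E F(\tilde x)/F'(W)\ge H(x).$$
Choose the grid fine enough, and then the rational approximations close enough, that
$$\mathbb E[u+\delta H(x')]\ge H(x)-1/N$$
in every state and against every column. Iterating gives $g(\sigma_h)\ge H(x)-1$. By (2),
$$\rho(\sigma_h)\le x+2-H(x)\le F(W)/F'(W)+2.\qquad∎$$

*Case $m>0$.* By (3), a constant action has exposure at most $-pN+2$. It remains to attain $mN$. Take
$$F(x)=D+(x-x_*)^2,\qquad D=N(2m\sqrt N+9)/\delta,\qquad W=x_*+\sqrt N.$$
With $z=x-x_*$,
$$\delta F(\tilde x)-F(x)=-D/N+(z+m-u)^2/\delta-z^2.$$
If $z\le1$, then $(z+m-u)^2\le9$, which gives (a). Under a maxmin mixed action, $\mathbb E(z+m-u)^2\le z^2+2m\sqrt N+4$. Also $z^2(1/\delta-1)\le1/\delta$. Together these give (b). Finally,
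$$F(W)/F'(W)=(D+N)/(2\sqrt N)=mN+O(\sqrt N).$$

*Case $m\le0$, $k<\infty$.* Here $x_*=0$. Fix $S\in(0,s_k)$ and $\eta>0$. Take
$$\psi(s)=\frac{s^2}{s+\eta},\qquad F(x)=\varphi(x/\ell),\qquad W=S\ell.$$
For $s>0$ we have $0<\psi<s$ and $0<\psi'<1$, so the limit in (7) is strictly negative.

Near $s=0$, write
$$\frac{\varphi'}{\varphi}=\frac{y(\psi)^k}{1+s\,y(\psi)^k}.$$
This is analytic, with a zero of order exactly $2k$ at $0$. So $\varphi$ extends to $s=0$, and I normalize $\varphi(0)=1$. Near $0$, $\varphi'$ is of exact order $s^{2k}$, and $\varphi''=O(s^{2k-1})$.

I check (a) and (b) in three ranges. Constants $C$ do not depend on $\delta$ or on the small number $s_1$ chosen below.

- *$x\le4$.* Use $a^\circ$ if $x\le1$, and any action if $x\ge1$. Then $\tilde x\in[0,10]$, so $\delta F(\tilde x)-F(x)\le-1/N+C\ell^{-2k-1}$. This is eventually negative, because $\ell^{k+1}=\kappa N$.

- *$4\le x\le s_1\ell$.* Put $s=x/\ell$. In (6), $\xi_{ab}$ lies between $3\hat x/4$ and $5\hat x/4$. Hence $\theta_{ab}\le C/x$ and $F'(\hat x)\le Cs^{2k}/\ell$. Moreover $f(\theta)\le C\theta^k$ for all $\theta\ge0$, by its behavior at $0$ and the bound $f(\theta)\le\theta$. Thus
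$$N\Lambda F(x)\le s\varphi'(s)-\varphi(s)+Cs^k+o(1),$$
uniformly in this range. Since $s\varphi'-\varphi\to-1$ as $s\to0$, a small enough fixed $s_1$ makes the right side eventually negative.

- *$s_1\ell\le x\le S\ell$.* Here (7) shows that $\Lambda F(x)<0$ eventually.

Lemma 3 now gives an automaton with exposure at most $\ell\,[S+w(\psi(S))]+2$. The bracket can be brought arbitrarily close to $c_k$ by choosing $S$ and then taking $\eta$ small.

*Case $m\le0$, $k=\infty$.* Again $x_*=0$. Fix $\lambda\in(0,\lambda^*)$. Choose $\lambda'>\lambda$ and a mixed action with $\mathbb E\,e^{-\lambda'u}\le1$ against every column. By Jensen's inequality, $\mathbb E\,e^{-\lambda u/\delta}\le1$ once $\lambda/\delta\le\lambda'$. Take
$$F(x)=e^{\lambda x}+N(\ln N+1),\qquad W=(\ln N)/\lambda.$$
For $0\le x\le W$,
$$\Lambda F(x)\le e^{\lambda x/\delta}-e^{\lambda x}-(\ln N+1)\le N\bigl(e^{(\ln N)/(N-1)}-1\bigr)-(\ln N+1)=-1+o(1),$$
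which gives (b). For $x\le1$ we have $\delta F(\tilde x)-F(x)\le e^{4\lambda}-(\ln N+1)$, which gives (a) for large $N$. Finally,
$$F(W)/F'(W)=(\ln N+2)/\lambda,$$
and $\lambda$ can be taken arbitrarily close to $\lambda^*$. *Q.E.D.*
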